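\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}[1]{\textsf{\small #1}}

\title{When Convex Clients Train a Saddle:\\
The Exact Stability Boundary of Federated RAC-LoRA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated fine-tuning saves communication in two ways: clients send low-rank updates, and they train locally between rounds. \alg{Fed-RAC-LoRA} combines the two by letting all clients train in one shared random low-rank subspace. We ask whether the method converges when the clients have the same minimizer. In this setting each ingredient is harmless alone, but we show that their combination is not. Consider smooth, strongly convex clients with condition number $\kappa$, isotropic rank-$r$ sketches in dimension $m$, and exact local solves. Some server stepsize guarantees convergence if and only if $r/m>1-8\kappa/(\kappa+1)^2$. Below this rank there are two quadratic clients whose averaged update minimizes a saddle over the sampled subspace, and their expected loss grows exponentially for every server stepsize. We also find, at every rank, the exact proximal penalty that restores convergence. For $k$ local gradient steps of size $\gamma$ on $L$-smooth losses, we obtain the best possible rank-independent condition, which is asymptotically $(k-1)\gamma L<8/\sqrt\kappa$. Hence no local stepsize independent of $\kappa$ is safe, and the stated linear-rate guarantee for \alg{Fed-RAC-LoRA} needs an additional hypothesis.
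\end{abstract}

\section{Introduction}

The data needed to adapt a large pre-trained model is often spread over many devices or institutions. Federated Learning \citep{mcmahan} trains on such data by exchanging model updates, and for large models this exchange is a major cost.

\textbf{Local Training.} One way to lower the cost is to let each client do more work before it communicates. The known price is bias: clients drift toward their own minimizers, and the method settles at a point that does not minimize the global loss \citep{charles,pathak}. If one model is optimal for all clients, this bias disappears and local training converges \citep{qin}.

\subsection{Randomized Asymmetric Chain of LoRA (RAC-LoRA)}

A second way is to make each update small. \alg{LoRA} \citep{hu} writes the update of a matrix $W\in\R^{m\times n}$ as a product $BA$ of rank $r$, and \alg{COLA} \citep{xia} merges a sequence of such products. In \alg{RAC-LoRA}, due to \citet{rac}, each block of the sequence draws a random sketch $B_S\in\R^{m\times r}$ and trains only the other factor. A block therefore searches the subspace
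\[
\V_H=\{HZ: Z\in\R^{m\times n}\},\qquad H=B_S(B_S^\top B_S)^\dagger B_S^\top .
\]

\subsection{Federated RAC-LoRA (Fed-RAC-LoRA)}

In the federated version \citep[Algorithm 2]{rac}, all clients receive the same sketch. Each approximately minimizes its own loss over $W+\V_H$, and the server moves toward the average result with a stepsize $\beta$. Because the frozen factor is shared, averaging the trained factors averages the updates exactly \citep{sun}.

Suppose that the clients are smooth and strongly convex, have the same minimizer, and solve their subproblems exactly. At full rank, one round with $\beta=1$ finds the solution. With a single client, the method converges linearly at every rank. This suggests a question that, to our knowledge, has not been asked:
\begin{center}
\emph{If all clients want the same model, does \alg{Fed-RAC-LoRA} find it?}
\end{center}

\section{Problem Formulation and Summary of Contributions}

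\subsection{Problem Formulation}

We consider the problem
\[
\min_{W\in\R^{m\times n}} f(W)=\frac1M\sum_{i=1}^M f_i(W),
\]
with the Frobenius norm and inner product.

\begin{assumption}\label{asm:f}
Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu<L$.
\end{assumption}

Let $W^\star$ minimize $f$, and let $f^\star=f(W^\star)$. Following \citet{rac}, we measure dissimilarity by $\Delta^\star=f^\star-\frac1M\sum_i\min f_i$. It vanishes exactly when the clients share their minimizer. Throughout, $1\le r<m$ and
\[
\rho=\frac rm,\qquad \kappa=\frac L\mu,\qquad \eps=\frac{\kappa-1}{\kappa+1},\qquad \sigma=1-\eps^2=\frac{4\kappa}{(\kappa+1)^2}.
\]

\subsection{What Existing Theory Leaves Open}

\begin{itemize}
\item \citet[Appendix F]{rac} analyze one local pass whose stepsizes sum to $\mathcal O(1/L)$. This does not cover clients that come close to solving their subproblems. The federated variants of \alg{Bernoulli-LoRA} \citep{sokolov} use one gradient estimate per round.

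\item Client-specific preconditioners are known to bias the limit of local training \citep{wang}. \citet{peng} study how local training distorts \alg{LoRA} updates under heterogeneous data. Our question concerns stability when the correct solution is a fixed point for every client.

\item The closest negative result that we know is due to \citet{liu}. There, four quadratic clients stall because each projects onto its own leading singular subspace, and the proposed cure is to share the subspace. We show that a shared subspace can also fail, however it is chosen.
\end{itemize}

\subsection{Contributions}

\begin{table}[t]
\centering
\caption{Stability of \alg{Fed-RAC-LoRA} for clients with a common minimizer. The convergence results hold for all losses satisfying Assumption~\ref{asm:f}. The divergent instances have two quadratic clients and $n\ge2m$. The value $\lambda^\star$ is given in (\ref{eq:lambda}), and $\tau=(k-1)\gamma L$.}
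\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
\textbf{Local solver}&\textbf{Linear rate for small $\beta$}&\textbf{Divergence for all $\beta$}&\textbf{Result}\\
\midrule
Exact&$(1-\rho)(\kappa+1)^2<8\kappa$&$(1-\rho)(\kappa+1)^2>8\kappa$&Thms.~\ref{thm:prox}, \ref{thm:proxdiv}\\
Proximal&$\lambda>\lambda^\star$&$\lambda<\lambda^\star$&Thms.~\ref{thm:prox}, \ref{thm:proxdiv}\\
$k$ gradient steps&$\tau(\sqrt\kappa+3)\le8$&$\tau((1-2\rho)\sqrt\kappa-3)\ge8$&Cor.~\ref{cor:gd}\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item For exact and proximal local solves, we determine the stability boundary at every rank (Table~\ref{tab}). It is the same for all isotropic sketch distributions. The convergence proof compares the solutions that one client returns for two independent sketches.

\item Beyond the boundary, we construct two strongly convex clients whose averaged update is a descent step on an indefinite quadratic. This holds for every sketch of the given rank, so adaptive subspace selection does not help.

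\item For local gradient steps, we find the best stability condition that is independent of the rank. It shows that Theorem F.3 of \citet{rac} does not hold as stated.
\end{itemize}

\textbf{Tools from elsewhere.} The symmetric part of a product of two positive definite matrices can be indefinite, and the condition numbers that permit this are classical \citep{strang,gustafson,nicholson}. Our condition (\ref{eq:criterion}) is that criterion, applied to the loss and the local solver, and our $2\times2$ building blocks are extremal matrices of that kind. Lemma~\ref{lem:ball} uses smooth convex interpolation inequalities as in \citet{taylor}. The remedy in Proposition~\ref{prop:fix} is the gradient correction of \citet{shamir} and \citet{mitra}.

\section{A Small Example of Divergence}\label{sec:example}

Let $W\in\R^{2\times2}$ have rows $w_1,w_2$. The first client has the loss
\[
f_1(W)=\tfrac14(w_1+w_2)^\top P(w_1+w_2)+\tfrac14(w_1-w_2)^\top Q(w_1-w_2),\quad
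P=\begin{pmatrix}1&2\\2&5\end{pmatrix},\quad Q=\begin{pmatrix}5&2\\2&1\end{pmatrix}.
\]
The second client has the same loss with the off-diagonal entries of $P$ and $Q$ negated. Both losses are strongly convex and are minimized at $0$.

Let the sketch select one row uniformly at random, and suppose that the frozen row is $(s,0)$. The first client sets the trainable row to
\[
(P+Q)^{-1}(Q-P)(s,0)^\top=(1.2\,s,\,-0.8\,s)^\top,
\]
and the second sets it to $(1.2\,s,\,0.8\,s)$. Each client enlarges the first entry and compensates in the second. Averaging cancels the compensation and leaves $(1.2\,s,0)$. Starting from $w_1=w_2=(1,0)$ with $\beta=1$, the largest entry is multiplied by $1.2$ whenever the selected row changes.

\section{Fed-RAC-LoRA and Its Local Solvers}

Algorithm~\ref{alg} states the method of \citet{rac} in terms of the projection $H$, with the scaling factor absorbed into the trainable matrix. We treat left sketches. Results for right sketches follow by transposition.

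\begin{algorithm}[t]
\caption{\alg{Fed-RAC-LoRA} \citep{rac}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} model $W^0$, rank $r$, server stepsize $\beta>0$, cohort size $C$, local solver
\FOR{$t=0,1,\dots,T-1$}
\STATE Draw a rank-$r$ orthogonal projection $H^t$ and, independently, a uniform cohort $S^t$ of size $C$
\STATE Each client $i\in S^t$ runs the local solver on $V\mapsto f_i(W^t+V)$ over $\V_{H^t}$ and returns $V=-D_i^t$
\STATE $W^{t+1}=W^t-\frac\beta C\sum_{i\in S^t}D_i^t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}[Proximal and exact solves]
For $\lambda\ge0$, the solver $\alg{Prox}(\lambda)$ returns the minimizer of $f_i(W+V)+\frac\lambda2\|V\|^2$ over $\V_H$, as in \alg{FedProx} \citep{li}. The case $\lambda=0$ is the exact solve.
\end{definition}

\begin{definition}[Local gradient descent]
For $k\ge1$ and $0<\gamma\le1/L$, the solver $\alg{GD}(k,\gamma)$ returns $V_k$, where $V_0=0$ and $V_{j+1}=V_j-\gamma H\nabla f_i(W+V_j)$.
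\end{definition}

When a client has $k$ identical sample losses, $\alg{GD}(k,\gamma)$ is the Random Reshuffling pass analyzed by \citet{rac}.

\section{Theory}

\subsection{Form of the local update}

Associate with each solver the function
\[
\psi(s)=\frac1{s+\lambda}\quad\text{for }\alg{Prox}(\lambda),\qquad
\psi(s)=\gamma\sum_{j=0}^{k-1}(1-\gamma s)^j\quad\text{for }\alg{GD}(k,\gamma).
\]
On $[\mu,L]$, the function $\psi$ is positive and nonincreasing, while $s\psi(s)$ is nondecreasing and at most $1$. For a quadratic client, $D_i=\psi(\mathcal A_H)H\nabla f_i(W)$, where $\mathcal A_H$ is the Hessian of the subproblem. Put
\[
\bar\psi=\frac{\psi(\mu)+\psi(L)}2,\qquad \chi=\frac{\psi(\mu)}{\psi(L)},\qquad \delta=\frac{\chi-1}{\chi+1},\qquad \beta_{\max}=\frac2{L\psi(L)}\ge2 .
\]
General losses deviate from a single gradient step no more than quadratics do.

\begin{lemma}\label{lem:ball}
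Under Assumption~\ref{asm:f}, both solvers satisfy $\|D_i-\bar\psi H\nabla f_i(W)\|\le\delta\bar\psi\|H\nabla f_i(W)\|$.
\end{lemma}

\subsection{Results for exact and proximal solves}

\begin{assumption}\label{asm:H}
The projections $H^t$ are independent and identically distributed, and $\E[H^t]=\rho I$.
\end{assumption}

This covers Gaussian sketches and uniformly sampled sets of rows. For $\alg{Prox}(\lambda)$, define
\[
\ell=1+\frac{2\lambda}{L+\mu},\qquad \vartheta=\sigma-\frac{(1-\rho)^2}{\ell^2+1-2\rho}.
\]

\begin{theorem}\label{thm:prox}
Let Assumptions~\ref{asm:f} and~\ref{asm:H} hold, let $\vartheta>0$, and let $0<\beta\le\ell\vartheta/2$. Then, for any cohort size, Algorithm~\ref{alg} with $\alg{Prox}(\lambda)$ satisfies
\[
\E\|W^T-W^\star\|^2\le\Big(1-\frac{\beta\vartheta\rho}{2\ell}\Big)^T\|W^0-W^\star\|^2+\frac{12\Delta^\star}{\mu\vartheta^2}.
\]
\end{theorem}

The converse holds in the following strong form.

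\begin{definition}\label{def:div}
A \emph{divergent instance} consists of two quadratic clients satisfying Assumption~\ref{asm:f}, both with minimizer $0$ and minimum value $0$, a point $W^0\ne0$, and a number $a<0$, such that the following hold under full participation.
\begin{enumerate}
\item[(i)] For every sketch distribution satisfying Assumption~\ref{asm:H} and every $\beta>0$,
\[
\E f(W^T)\ge(1+\beta\rho|a|)^{2T}f(W^0).
\]
\item[(ii)] If also $\beta<\beta_{\max}$, then $\liminf_{T}\frac1T\log f(W^T)>0$ almost surely.
\item[(iii)] For every sequence of rank-$r$ orthogonal projections and every sequence of server stepsizes in $[0,\beta_{\max}]$, we have $f(W^T)\ge f(W^0)$ for all $T$.
\end{enumerate}
\end{definition}

The bound $\beta_{\max}$ excludes nothing useful: for $\beta\ge\beta_{\max}$, even the single client $\frac L2\|W\|^2$ makes no progress.

\begin{theorem}\label{thm:proxdiv}
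Let $n\ge2m$ and let the solver be $\alg{Prox}(\lambda)$. If $\vartheta<0$, there is a divergent instance. If $\vartheta=0$, there are two quadratic clients satisfying Assumption~\ref{asm:f} with common minimizer $0$, and a point $W^0\ne0$ that Algorithm~\ref{alg} with full participation never leaves.
\end{theorem}

Thus, for clients with a common minimizer, convergence can be guaranteed if and only if $\vartheta>0$. For exact solves this condition reads
\[
\boxed{\ \frac rm>1-\frac{8\kappa}{(\kappa+1)^2}\ }
\]
Every rank is safe when $\kappa\le3+2\sqrt2\approx5.83$. Half rank is safe exactly when $\kappa<7+4\sqrt3\approx13.93$. When $\kappa\ge8m$, lowering the rank from $m$ to $m-1$ can turn convergence in one round into exponential divergence.

For proximal solves, $\vartheta>0$ is equivalent to $\lambda>\lambda^\star$, where
\begin{equation}\label{eq:lambda}
\lambda^\star=\frac{L+\mu}2\left(\sqrt{\rho^2+(1-\rho)^2\frac{(\kappa-1)^2}{4\kappa}}-1\right).
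\end{equation}
As $\kappa\to\infty$, we have $\lambda^\star\sim(1-\rho)L\sqrt\kappa/4$. A penalty of order $L$ is therefore not enough.

\subsection{Results for local gradient steps}

The next two theorems apply to both solvers. Let $\nu=\delta/\sqrt\sigma$. Solving for $\chi$ shows that $\nu<1$ is equivalent to $\sqrt\chi<(\sqrt\kappa+1)/(\sqrt\kappa-1)$, that is, to
\begin{equation}\label{eq:criterion}
(\sqrt\kappa-1)(\sqrt\chi-1)<2 .
\end{equation}

\begin{theorem}\label{thm:gd}
Let Assumptions~\ref{asm:f} and~\ref{asm:H} and condition (\ref{eq:criterion}) hold, and let $\eta=\beta\bar\psi\le\frac{1-\nu}{16L}$. Then, for any cohort size,
\[
\E\|W^T-W^\star\|^2\le\big(1-\eta\rho\mu(1-\nu)\big)^T\|W^0-W^\star\|^2+\frac{4L\Delta^\star}{(1-\nu)\mu}\Big(\frac{\delta^2}{(1-\nu)\mu}+4\eta\Big).
\]
\end{theorem}

If $\Delta^\star=0$ and $\nu\le1/2$, the largest allowed stepsize halves the error every $\mathcal O(\kappa m/r)$ rounds. This matches the single-machine rate of \citet[Theorem 5.5]{rac}.

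For $0\le\rho<1/2$, put $\mu_\rho=\mu+\rho(L-\mu)$, $L_\rho=L-\rho(L-\mu)$ and $\chi_\rho=\psi(\mu_\rho)/\psi(L_\rho)$.

\begin{theorem}\label{thm:gddiv}
(a) If $n\ge2m$, $\rho<1/2$ and $(\sqrt\kappa-1)(\sqrt{\chi_\rho}-1)>2$, there is a divergent instance.

(b) If $(\sqrt\kappa-1)(\sqrt\chi-1)>2$, there is $\rho_0>0$, depending only on $\mu$, $L$ and the solver, with the following property. For Gaussian sketches with $r/m\le\rho_0$ and any $n\ge2$, there are two quadratic clients satisfying Assumption~\ref{asm:f} with a common minimizer, and a starting point, for which $\E f(W^T)$ grows exponentially for every $\beta>0$.
\end{theorem}

Since $\chi_\rho\to\chi$ as $\rho\to0$, the constant $2$ in (\ref{eq:criterion}) is the best possible. Part (b) covers square matrices, and its losses are sums of least-squares losses of the individual rows.

\begin{corollary}\label{cor:gd}
For $\alg{GD}(k,\gamma)$, let $\tau=(k-1)\gamma L$. If $\tau(\sqrt\kappa+3)\le8$, then (\ref{eq:criterion}) holds. If $\tau((1-2\rho)\sqrt\kappa-3)\ge8$ and $n\ge2m$, there is a divergent instance.
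\end{corollary}

At full rank, every value of $\tau$ is safe, because each local step contracts toward the common minimizer.

\subsection{Consequences and a remedy}

\paragraph{The stepsize must depend on $\kappa$.}
Theorem F.3 of \citet{rac} concerns $N$ local steps and the effective server stepsize $\tilde\eta=\beta\gamma N$. Its stepsize conditions do not involve $\mu$. For isotropic sketches, full participation and zero dissimilarity, it asserts the rate $(1-\tilde\eta\mu(\rho-3L\tilde\eta))^T$. Take $m=4$, $n=8$, $r=1$, two identical samples per client, $\gamma=1/(192L)$ and $\tilde\eta=1/(24L)$. The hypotheses hold, and the asserted rate is a contraction. Yet Corollary~\ref{cor:gd} gives a divergent instance for $\kappa=10^7$. The proof there bounds $4\tilde\eta L^3\gamma^2N^2$ by $\mu L\tilde\eta^2$, which requires the further condition $4L^2\gamma^2N^2\le\mu\tilde\eta$. The example does not affect the single-machine theorems of that paper.

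\paragraph{Training both factors does not help.}
Suppose that each client computes its best update of rank at most $r$, and that the server averages the products. Along the trajectory in Theorem~\ref{thm:proxdiv}, the two local problems differ only by the signs of some columns, so they have the same optimal column spaces. If ties are broken in the same way, the run is a run of Algorithm~\ref{alg} with exact solves and adaptive projections. For $\vartheta<0$ and $\beta\le2$, property (iii) shows that it never improves on $W^0$.

\paragraph{The matrix structure matters.}
With Gaussian sketches and exact solves, clients of the form $\frac12\operatorname{tr}(W^\top K_iWG_i)$ with $K_i,G_i\succ0$ are safe at every $\kappa$. This includes all quadratics with a common minimizer when $n=1$. Indeed, $D_i=(HK_iH)^\dagger K_iW$. The law of $H$ is invariant under reflections along eigenvectors of $K_i$, so $\E[(HK_iH)^\dagger]$ commutes with $K_i$; see \citet{derezinski} for precise approximations of such expectations. This matrix is at least $\rho I/\|K_i\|_{\rm op}$. Hence $\E\ip W{D_i}\ge\rho\|W\|^2/\kappa$. Also $\E\|D_i\|^2\le\rho\kappa^2\|W\|^2$, so every $\beta<2/\kappa^3$ gives linear convergence.

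\paragraph{Gradient correction.}
One more exchange of an $r\times n$ matrix per round gives every client $H\nabla f(W)$. This restores convergence for all $\kappa$ and $\Delta^\star$.

\begin{proposition}\label{prop:fix}
Let Assumptions~\ref{asm:f} and~\ref{asm:H} hold and let $C=M$. Suppose that client $i$ applies the local solver to $f_i(W+V)+\ip{H\nabla f(W)-H\nabla f_i(W)}V$. If $\beta\le1/(L\psi(\mu))$, then
\[
\E f(W^T)-f^\star\le(1-\beta\psi(L)\mu\rho)^T(f(W^0)-f^\star).
\]
\end{proposition}

\section{Conclusion}

A common minimizer makes local training safe at full rank, but not in a shared low-rank subspace. We determined the exact boundary for exact and proximal solves, and the best rank-independent boundary for local gradient steps. These are worst-case results, and we have not measured how often the instability occurs in neural networks. The exact boundary remains open for gradient steps at a fixed rank, for $n<2m$, and for the fixed choice $\beta=1$.

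\newpage
\appendix
\part*{Appendix}

We use two standard facts \citep[Theorems 2.1.12 and 2.1.5]{nesterov}. If $\phi$ is $\mu$-strongly convex and $L$-smooth, then
\begin{equation}\label{eq:sector}
(L+\mu)\ip{\nabla\phi(x)-\nabla\phi(y)}{x-y}\ge\|\nabla\phi(x)-\nabla\phi(y)\|^2+\mu L\|x-y\|^2 .
\end{equation}
If $\Phi$ is convex and $1$-smooth, then
\begin{equation}\label{eq:interp}
\Phi(x)\ge\Phi(y)+\ip{\nabla\Phi(y)}{x-y}+\tfrac12\|\nabla\Phi(x)-\nabla\Phi(y)\|^2 .
\end{equation}
We write $\bar\rho=1-\rho$. Assumption~\ref{asm:H} gives $\E\|Hx\|^2=\rho\|x\|^2$ for every fixed matrix $x$. By convexity and uniform client sampling,
\begin{equation}\label{eq:cohort}
\E\big[\|W^{t+1}-W^\star\|^2\mid W^t\big]\le\frac1M\sum_{i=1}^M\E\big[\|W^t-W^\star-\beta D_i^t\|^2\mid W^t\big].
\end{equation}

\section{Analysis of Fed-RAC-LoRA with Exact and Proximal Solves}

Multiplying all losses and $\lambda$ by a common positive factor changes neither the iterates nor $\ell$, $\vartheta$ and $\Delta^\star/\mu$. In this appendix we therefore assume $L+\mu=2$. Then $\mu=1-\eps$, $L=1+\eps$, $\mu L=\sigma$ and $\ell=1+\lambda$. Put
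\[
w=\ell^2-\rho>0,\qquad z=w+\bar\rho=\ell^2+1-2\rho,\qquad \sigma_\lambda=\sigma+2\lambda+\lambda^2=\sigma+w-\bar\rho .
\]
The definition of $\vartheta$ gives
\begin{equation}\label{eq:identities}
z\vartheta=\sigma z-\bar\rho^2=\sigma_\lambda z-w^2=\sigma(\ell^2-\rho^2)-\eps^2\bar\rho^2 .
\end{equation}
The last expression yields (\ref{eq:lambda}).

\subsection{The inequality for one client}

\begin{lemma}\label{lem:key}
Let $\vartheta>0$. Fix a point $W$ and a client with minimizer $W_i^\star$, and let $x=W-W_i^\star$. The update $D$ of this client satisfies
\[
2\E\ip x{\ell D}\ge\vartheta\big(\rho\|x\|^2+\E\|\ell D\|^2\big).
\]
\end{lemma}

\begin{proof}
Optimality in the subproblem gives $\nabla f_i(W-D)=\lambda D+U$ with $HU=0$. In particular, $\ip DU=0$. Define $d$, $u$ and $s$ by
\[
\E D=\rho d,\qquad \E U=\bar\rho u,\qquad \E\|D\|^2=\rho s .
\]
By Cauchy--Schwarz, $\rho\|d\|^2=\E\ip{Hd}D\le\rho\|d\|\sqrt s$. The same argument applies to $U$ with $I-H$ in place of $H$. Hence
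\begin{equation}\label{eq:cs}
\|d\|^2\le s,\qquad \E\|U\|^2\ge\bar\rho\|u\|^2 .
\end{equation}

\emph{Comparison with the minimizer.} Apply (\ref{eq:sector}) to $W-D$ and $W_i^\star$, and expand:
\[
2(\lambda+\sigma)\ip xD+2\ip xU-\|U\|^2\ge\sigma\|x\|^2+\sigma_\lambda\|D\|^2 .
\]
Taking expectations and using (\ref{eq:cs}), we get
\begin{equation}\label{eq:one}
2\rho(\lambda+\sigma)\ip xd+\bar\rho\big(2\ip xu-\|u\|^2\big)\ge\sigma\|x\|^2+\rho\sigma_\lambda s .
\end{equation}

\emph{Comparison of two sketches.} Let $(D',U')$ come from an independent sketch. Applying (\ref{eq:sector}) to $W-D$ and $W-D'$ gives
\[
-2\ell\ip{D-D'}{U-U'}\ge\sigma_\lambda\|D-D'\|^2+\|U-U'\|^2 .
\]
Since $\ip DU=\ip{D'}{U'}=0$, we have $\E\ip{D-D'}{U-U'}=-2\rho\bar\rho\ip du$. By (\ref{eq:cs}),
\[
\E\|D-D'\|^2=2(\rho s-\rho^2\|d\|^2)\ge2\rho\bar\rho s,\qquad \E\|U-U'\|^2\ge2\rho\bar\rho\|u\|^2 .
\]
Dividing by $2\rho\bar\rho$, we obtain
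\begin{equation}\label{eq:two}
2\ell\ip du-\|u\|^2\ge\sigma_\lambda s .
\end{equation}

\emph{Combination.} Add $w$ times (\ref{eq:two}) to (\ref{eq:one}). The terms containing $u$ satisfy
\[
2\ip{\bar\rho x+w\ell d}u-z\|u\|^2\le\frac{\|\bar\rho x+w\ell d\|^2}z\le\frac{\bar\rho^2\|x\|^2+2\bar\rho w\ell\ip xd+w^2\ell^2s}z .
\]
Multiply by $z$, and use $\rho+w=\ell^2$ and (\ref{eq:identities}). This gives
\[
2K\ip xd\ge z\vartheta\,(\|x\|^2+\ell^2s),\qquad K=\rho(\lambda+\sigma)z+\bar\rho w\ell>0 .
\]
In particular $\ip xd\ge0$. Since $\lambda+\sigma\le\ell$ and $w\le z$, we have $K\le\ell z$. Therefore $2\ell\ip xd\ge\vartheta(\|x\|^2+\ell^2s)$. Multiplying by $\rho$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prox}}

Condition on $W^t$. Let $x=W^t-W^\star$, $y_i=W_i^\star-W^\star$, $\hat D_i=\ell D_i^t$ and $\eta=\beta/\ell\le\vartheta/2$. Young's inequality gives
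\[
2\E\ip{y_i}{\hat D_i}=2\E\ip{Hy_i}{\hat D_i}\ge-\frac{2\rho}\vartheta\|y_i\|^2-\frac\vartheta2\E\|\hat D_i\|^2 .
\]
Add the inequality of Lemma~\ref{lem:key} for $x-y_i$. Using $\|x-y_i\|^2\ge\frac12\|x\|^2-\|y_i\|^2$ and $\vartheta\le1$, we get
\[
2\E\ip x{\hat D_i}\ge\frac{\vartheta\rho}2\|x\|^2+\frac\vartheta2\E\|\hat D_i\|^2-\frac{3\rho}\vartheta\|y_i\|^2 .
\]
Since $\eta\le\vartheta/2$, it follows that
\[
\E\|x-\eta\hat D_i\|^2\le\Big(1-\frac{\eta\vartheta\rho}2\Big)\|x\|^2+\frac{3\eta\rho}\vartheta\|y_i\|^2 .
\]
Strong convexity gives $\frac1M\sum_i\|y_i\|^2\le2\Delta^\star/\mu$. Apply (\ref{eq:cohort}) and unroll the recursion. \qed

\section{Analysis of Fed-RAC-LoRA with Local Gradient Descent}

\subsection{Proof of Lemma~\ref{lem:ball}}

Let $\phi$ be the local objective on $\V_H$. It is $\mu$-strongly convex and $L$-smooth. Let $g=\nabla\phi(0)$. We must show that the update $D$ lies in the ball whose diameter is the segment from $\psi(L)g$ to $\psi(\mu)g$, that is,
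\begin{equation}\label{eq:ball}
\ip{D-\psi(L)g}{\psi(\mu)g-D}\ge0 .
\end{equation}
For $\alg{Prox}(\lambda)$, this is (\ref{eq:sector}) for $\phi+\frac\lambda2\|\cdot\|^2$ at the points $0$ and $-D$.

For $\alg{GD}(k,\gamma)$, the function $\Phi=(\phi-\frac\mu2\|\cdot\|^2)/(L-\mu)$ is convex and $1$-smooth. In the rest of this proof, $i$, $j$ and $l$ index local steps. Put
\[
a_j=\nabla\Phi(V_j),\qquad b_j=V_j-a_j,\qquad c_j=\ip{a_j}{b_j}-\Phi(V_j)+\tfrac12\|a_j\|^2 .
\]
Inequality (\ref{eq:interp}) at $(V_i,V_j)$ becomes $c_j\ge c_i+\ip{b_i}{a_j-a_i}$. Let $u_l=a_l-a_{l+1}$ and $v_l=b_l-b_{l+1}$. Then $\ip{u_l}{b_l}\ge c_l-c_{l+1}$, so for $j<i$,
\begin{equation}\label{eq:cycle}
\sum_{l=j}^{i-1}\ip{u_l}{b_l-b_i}\ge c_j-c_i-\ip{b_i}{a_j-a_i}\ge0 .
\end{equation}
The case $j=i-1$ shows that $\ip{u_l}{v_l}\ge0$ for every $l$.

Let $p=1-\gamma L$ and $q=1-\gamma\mu$, so that $0\le p<q<1$. The steps $s_j=\gamma\nabla\phi(V_j)=\gamma(La_j+\mu b_j)$ satisfy
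\[
s_j=u_j+v_j,\qquad s_{j+1}=pu_j+qv_j=qs_j-(q-p)u_j=ps_j+(q-p)v_j .
\]
Unrolling the form with $qs_j$ gives $s_0-q^{-j}v_j=q^{-j}u_j+(q-p)\sum_{l<j}q^{-l-1}u_l$. Consequently,
\[
\sum_{j<i}\ip{s_0-q^{-j}v_j}{v_j}=p\sum_{l<i}q^{-l-1}\ip{u_l}{v_l}+(q-p)\sum_{l<i}q^{-l-1}\ip{u_l}{b_l-b_i}\ge0 .
\]
Here the last sum is a nonnegative combination of the sums in (\ref{eq:cycle}), because its weights are positive and increasing.

Put $y_i=\sum_{j<i}v_j$ and $Q_i=\sum_{j<i}q^j$. For $i\ge1$, Cauchy--Schwarz now gives
\[
\ip{s_0}{y_i}\ge\sum_{j<i}q^{-j}\|v_j\|^2\ge\|y_i\|^2/Q_i .
\]
Thus $y_i\in Q_i\mathcal B$, where $\mathcal B$ is the ball with diameter $[0,s_0]$. This also holds for $i=0$.

The partial sums $S_i=\sum_{j<i}s_j$ satisfy $S_{i+1}=s_0+pS_i+(q-p)y_i$. Likewise, $Q_{i+1}=1+pQ_i+(q-p)Q_i$. With $P_k=\sum_{j<k}p^j$, unrolling both recursions gives
\[
S_k=P_ks_0+(q-p)\sum_{i<k}p^{k-1-i}y_i,\qquad Q_k=P_k+(q-p)\sum_{i<k}p^{k-1-i}Q_i .
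\]
Since $\mathcal B$ is convex, $D=S_k\in P_ks_0+(Q_k-P_k)\mathcal B$. This is (\ref{eq:ball}), because $P_ks_0=\psi(L)g$ and $Q_ks_0=\psi(\mu)g$. \qed

\subsection{Proof of Theorem~\ref{thm:gd}}

Condition on $W^t$. Let $x=W^t-W^\star$, $g_i=\nabla f_i(W^t)$ and $y_i=g_i-\nabla f_i(W^\star)$, and put
\[
G=\frac1M\sum_i\ip x{g_i}=\frac1M\sum_i\ip x{y_i}\ge\mu\|x\|^2,\qquad v^2=\frac1M\sum_i\|\nabla f_i(W^\star)\|^2\le2L\Delta^\star .
\]
By (\ref{eq:sector}) and the AM--GM inequality, $\ip x{y_i}\ge\sqrt\sigma\|x\|\|y_i\|$. By cocoercivity, $\|y_i\|^2\le L\ip x{y_i}$.

Lemma~\ref{lem:ball} gives $D_i=\bar\psi(Hg_i+e_i)$ with $e_i\in\V_H$ and $\|e_i\|\le\delta\|Hg_i\|$. Hence
\[
\E|\ip x{e_i}|\le\delta\,\E\big[\|Hx\|\|Hg_i\|\big]\le\delta\rho\|x\|\|g_i\| .
\]
Averaging over the clients and using $\delta<1$, we obtain
\[
\frac1M\sum_i\E\ip x{D_i}\ge\bar\psi\rho\big((1-\nu)G-\delta v\|x\|\big),\qquad
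\frac1M\sum_i\E\|D_i\|^2\le8\bar\psi^2\rho(LG+v^2).
\]
Substitute these bounds into (\ref{eq:cohort}). Since $8\eta L\le\frac{1-\nu}2$ and $2\delta v\|x\|\le\frac{1-\nu}2G+\frac{2\delta^2v^2}{(1-\nu)\mu}$, we get
\[
\E\big[\|W^{t+1}-W^\star\|^2\mid W^t\big]\le\big(1-\eta\rho\mu(1-\nu)\big)\|x\|^2+\eta\rho v^2\Big(\frac{2\delta^2}{(1-\nu)\mu}+8\eta\Big).
\]
Unrolling the recursion proves the theorem. \qed

\section{Analysis of the Divergent Instances}

\subsection{Two clients that train a saddle}

Let $P,Q$ be symmetric $2\times2$ matrices with spectra in $[\mu,L]$. Let $e=(1,0)^\top$ and $J=\operatorname{diag}(1,-1)$. Fix $E\in\R^{m\times n_0}$ with $\|E\|=1$ and $2n_0\le n$. For a nonzero matrix $F$, let $\Pi_F$ denote the orthogonal projection of $\R^{m\times n_0}$ onto the line spanned by $F$.

Split the first $2n_0$ columns of $W$ into two equal blocks, and view them as an element of $\R^{m\times n_0}\otimes\R^2$. Define $f_i(W)=\frac12\ip W{\mathcal A_iW}$ by
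\[
\mathcal A_1=\Pi_E\otimes P+(I-\Pi_E)\otimes Q,\qquad \mathcal A_2=(I\otimes J)\mathcal A_1(I\otimes J).
\]
On any remaining columns, let both Hessians equal $\mu I$. Those columns start at zero and stay there, so we omit them. Both clients satisfy Assumption~\ref{asm:f} and are minimized at $0$. We start at $W^0=E\otimes e$. For $W=X\otimes e$, write $\xi=\ip EX$. Then
\begin{equation}\label{eq:flower}
f(W)\ge\tfrac12P_{11}\xi^2=\xi^2f(W^0).
\end{equation}

Given $H$, let $F=HE$ and $h=\|F\|^2=\ip EF$, and assume $h>0$. Put
\[
\Sigma=hP+(1-h)Q,\qquad a=e^\top\psi(\Sigma)Pe,\qquad b=e^\top\psi(\Sigma)Qe,
\]
\[
\omega_1=ha+(1-h)b=e^\top\psi(\Sigma)\Sigma e,\qquad \omega_2=e^\top\psi(Q)Qe .
\]
Both $\omega_1$ and $\omega_2$ lie in $(0,L\psi(L)]$. At full rank we would have $\Sigma=P$ and hence $a>0$. At lower rank, $\Sigma$ and $P$ need not commute, and $a$ can be negative.

\begin{lemma}\label{lem:update}
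Let $W=X\otimes e$, and write $HX=\zeta F+R$ with $\ip FR=0$. The average of the two local updates is $D\otimes e$, where
\[
D=\big(a\xi+b(\zeta-\xi)\big)F+\omega_2R .
\]
\end{lemma}

\begin{proof}
Since $H\Pi_EH=h\Pi_F$, the first client's subproblem has Hessian $\Pi_F\otimes\Sigma+(H-\Pi_F)\otimes Q$. Its gradient at zero is
\[
HX\otimes Qe+\xi F\otimes(P-Q)e=F\otimes\big(\xi P+(\zeta-\xi)Q\big)e+R\otimes Qe .
\]
Therefore
\[
D_1=F\otimes\psi(\Sigma)\big(\xi P+(\zeta-\xi)Q\big)e+R\otimes\psi(Q)Qe .
\]
The map $I\otimes J$ fixes $W$ and preserves $\V_H$, so $D_2=(I\otimes J)D_1$. Averaging keeps the first block and cancels the second.
\end{proof}

Thus every iterate has the form $X^t\otimes e$. Since $\ip ER=\ip FR=0$ and $h\zeta=\ip E{HX}$, we also have
\begin{equation}\label{eq:drift}
\ip ED=ha\xi+b\ip E{H(X-\xi E)} .
\end{equation}

\begin{lemma}\label{lem:saddle}
Let $n\ge2m$ and $E=I_m/\sqrt m$. Then $h=\rho$ for every rank-$r$ orthogonal projection. If $a<0$, the construction is a divergent instance. If $a=0$, then $W^t=W^0$ for all $t$.
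\end{lemma}

\begin{proof}
We have $h=\operatorname{tr}(H)/m=\rho$, so $a$, $b$, $\omega_1$ and $\omega_2$ do not depend on the sketch. At $X=E$ we have $\zeta=\xi=1$ and $R=0$, so $D=aF$. This settles the case $a=0$. Now let $a<0$.

\emph{Property (i).} Under Assumption~\ref{asm:H}, the last term of (\ref{eq:drift}) has conditional mean $b\rho\ip E{X-\xi E}=0$. Hence $\E\xi_T=(1-\beta\rho a)^T$, where $\xi_T=\ip E{X^T}$. The claim follows from (\ref{eq:flower}) and Jensen's inequality.

\emph{Property (iii).} Since $\omega_1>0>a$, we have $b>0$. Define
\[
c=1-a/b>1,\qquad q(X)=\|X\|^2-c\ip EX^2,\qquad Z=\tfrac12\nabla q(X)=X-c\xi E .
\]
The form $q$ is indefinite. With $y=\zeta-c\xi$, we have $HZ=yF+R$ and $D=byF+\omega_2R$. Using $b(1-c\rho)=\omega_1$, we compute
\[
\ip ZD=b\rho y^2+\omega_2\|R\|^2,\qquad q(D)=\omega_1b\rho y^2+\omega_2^2\|R\|^2 .
\]
Consequently,
\begin{equation}\label{eq:saddle}
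q(X-\beta D)=q(X)-\beta(2-\beta\omega_1)\,b\rho y^2-\beta(2-\beta\omega_2)\,\omega_2\|R\|^2 .
\end{equation}
So $q$ never increases for stepsizes in $[0,\beta_{\max}]$. Since $\|X\|^2\ge\xi^2$,
\begin{equation}\label{eq:cone}
(c-1)\xi_t^2\ge-q(X^t)\ge-q(E)=c-1 .
\end{equation}
Thus $\xi_t^2\ge1$, and (\ref{eq:flower}) gives (iii).

\emph{Property (ii).} Let $0<\beta<\beta_{\max}$. Since $\|HZ\|^2=\rho y^2+\|R\|^2$, identity (\ref{eq:saddle}) gives $q(X^{t+1})\le q(X^t)-c_0\|H^tZ^t\|^2$ for a constant $c_0>0$. By (\ref{eq:cone}),
\[
\|Z^t\|^2\ge\ip E{Z^t}^2=(c-1)^2\xi_t^2\ge(c-1)|q(X^t)|>0 .
\]
Let $\theta_t=\|H^tZ^t\|^2/\|Z^t\|^2\in[0,1]$ and $c_1=c_0(c-1)$. Then
\[
|q(X^{t+1})|\ge(1+c_1\theta_t)|q(X^t)|\ge(1+c_1)^{\theta_t}|q(X^t)| .
\]
Each $\theta_t$ has conditional mean $\rho$. By the strong law for bounded martingale differences, $\frac1T\sum_{t<T}\theta_t\to\rho$ almost surely. So $|q(X^T)|$ grows exponentially, and by (\ref{eq:flower}) and (\ref{eq:cone}), so does $f(W^T)$.
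\end{proof}

For exact solves, $\omega_1=\omega_2=1$. The form $q$ is positive definite on the sampled subspace because $c\rho<1$, and $H\nabla q(X-D)=0$. So the averaged update is exactly the \alg{RAC-LoRA} update for the saddle $q$.

\subsection{Proof of Theorem~\ref{thm:proxdiv}}

Normalize $L+\mu=2$, and let $\eps'=\bar\rho\eps/(\ell-\rho)\le\eps<1$. Since $\vartheta\le0$, identity (\ref{eq:identities}) gives $(\eps')^2\ge\sigma\frac{\ell+\rho}{\ell-\rho}>1-\eps^2$. Hence $\eps+\eps'>1$, and there is a triangle with sides $1$, $\eps'$ and $\eps$. Choose unit vectors $d,v_1,v_2\in\R^2$ with $d+\eps'v_1+\eps v_2=0$. Then
\[
\ip{d+\eps v_2}{d+\eps'v_1}=\eps\eps'\ip{v_1}{v_2}=\tfrac12\big(\sigma-(\eps')^2\big).
\]
Let $R_j$ be a reflection with $R_jd=v_j$. Set $Q=I+\eps R_1$ and $P=I-\eps R_2$. Both matrices have eigenvalues $\mu$ and $L$. With $h=\rho$,
\[
\sigma P^{-1}=I+\eps R_2,\qquad \Sigma+\lambda I=\rho P+(\ell-\rho)(I+\eps'R_1).
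\]
The nonzero vector $x=P^{-1}(\Sigma+\lambda I)d$ satisfies $\psi(\Sigma)Px=d$. By (\ref{eq:identities}),
\[
\sigma\,x^\top\psi(\Sigma)Px=\sigma\rho+(\ell-\rho)\ip{d+\eps v_2}{d+\eps'v_1}=\frac{\sigma(\ell^2-\rho^2)-\eps^2\bar\rho^2}{2(\ell-\rho)}=\frac{z\vartheta}{2(\ell-\rho)} .
\]
Rotate the coordinates of $\R^2$ so that $x$ is a multiple of $e$. Then $a$ has the sign of $\vartheta$, and Lemma~\ref{lem:saddle} applies. \qed

\subsection{Proof of Theorem~\ref{thm:gddiv}}

(a) For $0<s<1$, the matrix
\[
K(s)=I+s\begin{pmatrix}-s&\sqrt{1-s^2}\\ \sqrt{1-s^2}&s\end{pmatrix}
\]
has eigenvalues $1\pm s$, and $K(s)e$ is a positive multiple of $(\sqrt{1-s^2},s)^\top$. Let $\delta_\rho=(\chi_\rho-1)/(\chi_\rho+1)$. As in (\ref{eq:criterion}), the hypothesis says that $\eps^2+\delta_\rho^2>1$.

Take $P=\frac{L+\mu}2K(\eps)$. Take a symmetric $\Sigma$ with eigenvalues $\mu_\rho$ and $L_\rho$, and choose its eigenvectors so that $\psi(\Sigma)$ is a positive multiple of $JK(\delta_\rho)J$. The matrix $Q=(\Sigma-\rho P)/\bar\rho$ has its spectrum between $(\mu_\rho-\rho L)/\bar\rho=\mu$ and $(L_\rho-\rho\mu)/\bar\rho=L$. The number $a=\ip{\psi(\Sigma)e}{Pe}$ is a positive multiple of
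\[
\sqrt{(1-\eps^2)(1-\delta_\rho^2)}-\eps\delta_\rho<0 .
\]
Lemma~\ref{lem:saddle} completes the proof.

(b) Take the matrices $P,Q$ from part (a) with $\rho$ replaced by $0$. The function $a(h)=e^\top\psi(hP+(1-h)Q)Pe$ is smooth on $[0,1]$ and satisfies $a(0)<0$. So $a(h)\le a(0)+c_2h$ for a constant $c_2>0$ that does not depend on $m$ or $r$.

Use the construction with $n_0=1$ and $E$ the first standard basis vector of $\R^m$. For a Gaussian sketch, $h=H_{11}$ has the $\mathrm{Beta}(\frac r2,\frac{m-r}2)$ distribution. Hence $\E h=\rho$ and $\E h^2=\rho\frac{r+2}{m+2}\le3\rho^2$. Conjugating $H$ by $2EE^\top-I$ preserves its law and the value of $h$, and changes the sign of the last term in (\ref{eq:drift}). That term therefore has conditional mean zero, and
\[
\E\xi_T=\big(1-\beta\,\E[h\,a(h)]\big)^T,\qquad \E[h\,a(h)]\le\rho\,\big(a(0)+3c_2\rho\big).
\]
The last expression is negative for $\rho\le\rho_0=|a(0)|/(6c_2)$. Conclude by (\ref{eq:flower}) and Jensen's inequality. \qed

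\subsection{Proof of Corollary~\ref{cor:gd}}

We have $\psi(\mu)\le k\gamma$, and Bernoulli's inequality gives $\psi(L)\ge k\gamma(1-\tau/2)$. If $\tau(\sqrt\kappa+3)\le8$, then
\[
\frac1\chi\ge1-\frac4{\sqrt\kappa+3}>1-\frac{4\sqrt\kappa}{(\sqrt\kappa+1)^2}=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,
\]
which is (\ref{eq:criterion}).

The second hypothesis forces $\rho<1/2$. For $0<s<L$, the bound $(1-\gamma s)^{-j}\ge1+j\gamma s$ gives
\[
-\frac{\psi'(s)}{\psi(s)}=\frac1s\Big(1-\frac k{\sum_{j<k}(1-\gamma s)^{-j}}\Big)\ge\frac\tau{2L+\tau s}.
\]
Integrating over $[\mu_\rho,L_\rho]$, we get $\chi_\rho\ge(2L+\tau L_\rho)/(2L+\tau\mu_\rho)$, and hence
\[
\delta_\rho\ge\frac{\tau(1-2\rho)(1-1/\kappa)}{4+\tau(1+1/\kappa)} .
\]
The hypothesis implies $\tau(1-2\rho)(1-1/\kappa)\sqrt\kappa\ge8+2\tau$. Therefore
\[
\delta_\rho\ge\frac2{\sqrt\kappa}\cdot\frac{4+\tau}{4+\tau(1+1/\kappa)}>\frac2{\sqrt\kappa\,(1+1/\kappa)}=\sqrt\sigma ,
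\]
and Theorem~\ref{thm:gddiv}(a) applies. \qed

\section{Analysis of Fed-RAC-LoRA with Gradient Correction}

We prove Proposition~\ref{prop:fix}. All corrected subproblems have the same gradient $g=H\nabla f(W)$ at zero. Hence all updates lie in the same ball (\ref{eq:ball}), and so does their average $D$. It follows that
\[
\psi(L)\|g\|^2\le\ip gD\le\psi(\mu)\|g\|^2
\]
and
\[
\|D\|^2\le\big(\psi(\mu)+\psi(L)\big)\ip gD-\psi(\mu)\psi(L)\|g\|^2\le\psi(\mu)\ip gD .
\]
By smoothness and $\beta L\psi(\mu)\le1$,
\[
f(W-\beta D)\le f(W)-\frac\beta2\ip gD\le f(W)-\frac{\beta\psi(L)}2\|g\|^2 .
\]
Finally, $\E\|g\|^2=\rho\|\nabla f(W)\|^2\ge2\rho\mu(f(W)-f^\star)$. Taking expectations and iterating gives the claim. \qed

\end{document}
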